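\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{R}_{\mathrm{sym}}^{d\times d}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\allowdisplaybreaks
\title[Asymptotic spectra of 4th moment operators]{Asymptotic spectra of 4th moment operators and the limits of the spectral mixture test}
\author{Claude}
\date{Autonomous unpublished manuscript}

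\begin{abstract}
Let $T_\mu$ be the 4th moment operator of a probability measure $\mu$ on $\R^d$. Boedihardjo, Kileel and Tombs showed that $\lambda_1(T_\mu)\ge\Tr(T_\mu)/d$, and they used the two largest eigenvalues to test whether $\mu$ is a mixture. We study how far these results can be improved. First, we characterize the possible spectra of $T_\mu$ as $d\to\infty$, up to an $\ell^1$ error $o(d\lambda_1)$, by an explicit family of linear inequalities. In this approximate sense, every nonnegative list with $\lambda_1\ge\frac43\max(\lambda_2,\frac1d\sum_i\lambda_i)$ is a spectrum, and the constant $\frac43$ is optimal. Second, under $L^8$-$L^2$ equivalence, we sharpen their lower bound for the second order separation parameter and give matching examples. For a fixed equivalence constant $\beta\ge3$, the optimal exponent in this bound is $3$ in general and $7/3$ for isotropic measures on a centered sphere.
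\end{abstract}
\maketitle

\section{Introduction}
\subsection{Formulating the inverse eigenvalue problem}
Let $d\ge2$ and $D=\frac{d(d+1)}2$. For a probability measure $\mu$ on $\R^d$ with finite 4th moments, put
\[
B_\mu=\int xx^T\,d\mu(x),\qquad T_\mu(A)=\int\langle Ax,x\rangle\,xx^T\,d\mu(x),\quad A\in\Sym.
\]
The {\it 4th moment operator} $T_\mu$ is positive semidefinite on the $D$-dimensional space $\Sym$ of symmetric matrices. We write $\lambda(T_\mu)$ for its spectrum $\lambda_1(T_\mu)\ge\ldots\ge\lambda_D(T_\mu)$.

Boedihardjo, Kileel and Tombs \cite{BKT} proposed these eigenvalues as computable invariants of $\mu$. Their first main result \cite[Theorem 1.17]{BKT} includes the outlier inequality
\begin{equation}\label{outlier}
\lambda_1(T_\mu)\ge\frac1d\sum_{i=1}^D\lambda_i(T_\mu),
\end{equation}
which holds for every such $\mu$. Equality occurs for very different spectra.

\begin{example}\label{twoexamples}
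If $\mu$ is uniform on $d^{1/4}e_1,\ldots,d^{1/4}e_d$, then $T_\mu$ has $d$ eigenvalues equal to $1$, and the others vanish. If $\mu$ is a suitable dilation of the standard normal distribution, then $T_\mu$ has one eigenvalue equal to $1$, and the others equal $\frac2{d+2}$ \cite[Example 1.14]{BKT}.
\end{example}

So the coefficient in (\ref{outlier}) cannot be increased. This leaves open whether the eigenvalues obey other inequalities. By a {\it list in dimension $d$} we mean a sequence $\lambda=(\lambda_1\ge\ldots\ge\lambda_D\ge0)$.

\begin{definition}\label{defreal}
Let $\lambda^{(n)}$ be lists in dimensions $d_n\to\infty$ with $\lambda^{(n)}_1=1$. The sequence $(\lambda^{(n)})$ is {\it asymptotically realizable} if there are probability measures $\mu^{(n)}$ on $\R^{d_n}$ with finite 4th moments such that
\[
\lambda_1(T_{\mu^{(n)}})=1\quad\text{and}\quad\sum_i|\lambda_i(T_{\mu^{(n)}})-\lambda_i^{(n)}|=o(d_n).
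\]
\end{definition}

The error is compared with $d_n$ because this is the largest trace that (\ref{outlier}) allows.

\begin{problem}\label{inverseproblem}
Which sequences of lists are asymptotically realizable? In particular, is the outlier inequality sufficient?
\end{problem}

Besides \cite{BKT}, the closest earlier results that we know are of three kinds.
\begin{enumerate}[(1)]
\item (Multivariate statistics) Loperfido \cite{Loperfido} studied the eigenvectors of the 4th moment matrix and gave a lower bound for its dominant eigenvalue.
\item (Separable states) Up to scaling, $T_\mu$ is a separable bipartite state. By a theorem of Nielsen and Kempe \cite{NK}, its spectrum is therefore majorized by that of the matrix $T_\mu(I)$. Hiroshima \cite{Hiroshima} deduced this majorization from an operator inequality called the reduction criterion. These results compare two spectra, and by themselves they do not restrict $\lambda(T_\mu)$.
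\item (Inverse eigenvalue problems) Boyle and Handelman \cite{BH} characterized the nonzero spectra of primitive nonnegative matrices. Wolf and P\'erez-Garc\'ia \cite{WP} obtained analogous results for quantum channels. In these general results the dimension may be enlarged freely. With that freedom Problem \ref{inverseproblem} would be trivial, since atoms on orthogonal axes produce any nonzero spectrum.
\end{enumerate}

\subsection{The spectral test for mixtures}
Suppose that $\mu\ne\delta_0$. The {\it second order separation parameter} of \cite{BKT} is
\[
s(\mu)=\frac12\sup_{\mu=\frac12\mu_1+\frac12\mu_2}\fnorm{B_{\mu_1}-B_{\mu_2}},
\]
where $\mu_1,\mu_2$ are probability measures. We abbreviate
\[
\sigma(\mu)=\frac{s(\mu)}{\fnorm{B_\mu}},\qquad
\kappa(\mu)=1-\frac{\fnorm{B_\mu}^2}{\lambda_1(T_\mu)},\qquad
\gamma(\mu)=\frac{\lambda_2(T_\mu)}{\lambda_1(T_\mu)}+\kappa(\mu).
\]
One has $0\le\kappa(\mu)\le\gamma(\mu)\le2$. Assume the $L^8$-$L^2$ equivalence
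\begin{equation}\label{l8l2}
\left(\int\langle x,v\rangle^8\,d\mu(x)\right)^{1/8}\le\beta\left(\int\langle x,v\rangle^2\,d\mu(x)\right)^{1/2},\quad v\in\R^d,
\end{equation}
with $\beta\ge1$. Then \cite[Theorem 1.19]{BKT} states that
\begin{equation}\label{cubic}
\frac{\gamma(\mu)^3}{200\beta^8}\le\sigma(\mu)^2\le4\gamma(\mu).
\end{equation}

\begin{problem}\label{cubicproblem}
Is the exponent $3$ in (\ref{cubic}) necessary? Can it be lowered when $\gamma(\mu)$ comes mostly from the eigenvalue ratio, that is, when $\kappa(\mu)\ll\gamma(\mu)$?
\end{problem}

\subsection{Main results}
For a vector $y\in\R^d$ with nonnegative entries, let
\[
\pi_1(y)\le\pi_2(y)\le\ldots\le\pi_{\binom d2}(y)
\]
be the products $y_ay_b$, $a<b$, in increasing order. Let
\[
\mathcal Y_d=\{y\in\R^d:\,1\ge y_1\ge\ldots\ge y_d\ge0\}.
\]
For a list $\lambda$ in dimension $d$ and $y\in\mathcal Y_d$, define
\[
L(\lambda,y)=\sum_{a=1}^d\lambda_ay_a^2+\sum_{j=1}^{\binom d2}\lambda_{d+j}\,\pi_j(y).
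\]
Thus the first $d$ eigenvalues are paired with the squares in the same order, and the remaining ones are paired with the products in the opposite order.

The first main result solves Problem \ref{inverseproblem}. Part (i) gives a lower bound for $\lambda_1(T_\mu)$ for each $y$. The choice $y=(1,\ldots,1)$ recovers (\ref{outlier}) up to the error term. Part (ii) says that asymptotically there are no other constraints.

\begin{theorem}\label{firstmain}
\leavevmode
\begin{enumerate}[(i)]
\item There is an absolute constant $C$ such that every probability measure $\mu$ on $\R^d$ with finite 4th moments satisfies
\[
L(\lambda(T_\mu),y)\le\lambda_1(T_\mu)\left(\|y\|_2^2+Cd^{6/7}\right),\quad y\in\mathcal Y_d.
\]
\item For every $\epsilon>0$ there are $\delta>0$ and $d_0$ with the following property. If $d\ge d_0$ and $\lambda$ is a list in dimension $d$ satisfying
\begin{equation}\label{hyp}
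L(\lambda,y)\le\lambda_1\left(\|y\|_2^2+\delta d\right),\quad y\in\mathcal Y_d,
\end{equation}
then there is a finitely supported probability measure $\mu$ on $\R^d$ with
\[
\lambda_1(T_\mu)=\lambda_1\quad\text{and}\quad\sum_{i=1}^D|\lambda_i(T_\mu)-\lambda_i|\le\epsilon d\lambda_1.
\]
\end{enumerate}
\end{theorem}

For $y\in\mathcal Y_d$, the map $\lambda\mapsto L(\lambda,y)$ is $1$-Lipschitz for the $\ell^1$ norm. So the following is immediate.

\begin{corollary}\label{characterization}
A sequence of lists as in Definition \ref{defreal} is asymptotically realizable if and only if
\[
\max_{y\in\mathcal Y_{d_n}}\left(L(\lambda^{(n)},y)-\|y\|_2^2\right)=o(d_n).
\]
\end{corollary}

In particular, for given dimensions $d_n$, the asymptotically realizable sequences form a convex set. We can also say exactly how much the outlier inequality misses.

\begin{corollary}\label{fourthirds}
A sequence of lists as in Definition \ref{defreal} is asymptotically realizable if each of its members satisfies
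\begin{equation}\label{fourthirdseq}
\lambda_1\ge\frac43\max\left(\lambda_2,\ \frac1d\sum_{i=1}^D\lambda_i\right).
\end{equation}
This statement becomes false if $\frac43$ is replaced by any smaller constant.
\end{corollary}

\begin{remark}
The extremal lists combine the two spectra in Example \ref{twoexamples}. A third of the trace is carried by $d/3$ large eigenvalues, and the rest is spread evenly over all the other eigenvalues.
\end{remark}

\begin{remark}
Theorem \ref{firstmain}(ii) is informative when the trace has order $d\lambda_1$. This is the situation for every isotropic measure ($B_\mu=I$) with a bounded $L^4$-$L^2$ constant. The theorem prescribes $\lambda_1$ exactly, but it does not control any other single eigenvalue, such as $\lambda_2$. The measures that we construct for it are not claimed to satisfy any moment equivalence.
\end{remark}

The second main result answers Problem \ref{cubicproblem}. For $0\le\kappa\le\gamma$, put
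\[
\Psi(\gamma,\kappa)=\frac{\gamma^5}{(\kappa+\gamma^{4/3})^2},\qquad\Psi(0,0)=0.
\]

\begin{theorem}\label{secondmain}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}[(i)]
\item If $\mu\ne\delta_0$ has finite 8th moments and satisfies (\ref{l8l2}), then
\[
\sigma(\mu)^2\ge c\beta^{-16}\,\Psi(\gamma(\mu),\kappa(\mu)).
\]
\item For all $0<\gamma\le1$ and $0\le\kappa\le\gamma$, there are $d$ and an isotropic probability measure $\mu$ on $\R^d$ satisfying (\ref{l8l2}) with $\beta=3$ such that
\[
c\gamma\le\gamma(\mu)\le\gamma,\qquad\kappa(\mu)\le\kappa,\qquad\sigma(\mu)^2\le\Psi(\gamma,\kappa).
\]
If $\kappa\le\gamma^{4/3}$, then $\mu$ can be chosen on the sphere $\|x\|_2=\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\beta\ge3$. Taking $\kappa=\gamma$ in (ii) shows that the exponent $3$ in (\ref{cubic}) is optimal. If $\mu$ is isotropic and supported on $\|x\|_2=\sqrt d$, then $T_\mu(I)=dI$, so $\kappa(\mu)=0$ by Lemma \ref{collatz} below. For such measures satisfying (\ref{l8l2}), we obtain
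\[
\sigma(\mu)^2\ge c\beta^{-16}\left(\frac{\lambda_2(T_\mu)}{\lambda_1(T_\mu)}\right)^{7/3},
\]
and the exponent $7/3$ is optimal.
\end{remark}

\subsection{Notation}
Matrices carry the inner product $\langle A,B\rangle=\Tr(A^TB)$. We write $\preceq$ for the positive semidefinite order and $A_\pm$ for the positive and negative parts of a symmetric matrix. The Hilbert--Schmidt norm and the trace norm are $\fnorm{\cdot}$ and $\|\cdot\|_{\mathrm{tr}}$. The operator $A\otimes A$ is $H\mapsto\langle H,A\rangle A$. We put $[n]=\{1,\ldots,n\}$.

For two finite families of nonnegative numbers, $\dist$ is their $\ell^1$ distance after padding with zeros and sorting. It equals the least cost of a matching, so it is subadditive under unions of families. The Lidskii--Mirsky inequality \cite{Bhatia} says that positive semidefinite operators satisfy
\begin{equation}\label{lidskii}
\dist(\lambda(S),\lambda(T))\le\|S-T\|_{\mathrm{tr}}.
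\end{equation}
All constants in $O(\cdot)$ are absolute.

\subsection{Organization of the paper}
Sections \ref{necessity} and \ref{sufficiency} contain the proofs of the two parts of Theorem \ref{firstmain}. Corollary \ref{fourthirds} is deduced in Section \ref{corsection}. Theorem \ref{secondmain} is proved in Section \ref{secondsection}. Section \ref{future} lists some open questions.

\section{Proof of the first main result I}\label{necessity}
This section proves Theorem \ref{firstmain}(i). We test $T_\mu$ on a matrix $\rho^{1/2}$ with $\Tr\rho=\|y\|_2^2$. The matrix $\rho$ is adapted to the large eigenvalues. The small eigenvalues are handled by a rearrangement bound that does not depend on the eigenvectors of $\rho$.

We may assume that $\lambda_1(T_\mu)=1$. Write $\lambda_i=\lambda_i(T_\mu)$, and let $A_1,\ldots,A_D$ be corresponding orthonormal eigenvectors. By (\ref{outlier}), we have $\sum_i\lambda_i\le d$, and so $\lambda_i\le d/i$. The spectral decomposition reads
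\[
\sum_i\lambda_i(A_i)_{ab}(A_i)_{ce}=\int x_ax_bx_cx_e\,d\mu(x).
\]
The right hand side is symmetric in the four indices. Hence every $d\times d$ matrix $H$, symmetric or not, satisfies
\begin{equation}\label{crossing}
\sum_i\lambda_i\langle A_i,H\rangle^2=\sum_i\lambda_i\Tr(A_iHA_iH).
\end{equation}

Fix an integer $d\le N\le D$. For $\rho\succeq0$, define
\[
\phi(\rho)=\sum_{i\le N}\lambda_i\Tr(A_i\rho^{1/2}A_i\rho^{1/2}),\qquad
\psi(\rho)=\sum_{i>N}\lambda_i\Tr(A_i\rho^{1/2}A_i\rho^{1/2}).
\]
By (\ref{crossing}),
\begin{equation}\label{phipsi}
\phi(\rho)+\psi(\rho)=\langle T_\mu(\rho^{1/2}),\rho^{1/2}\rangle\le\Tr\rho.
\end{equation}
The Wigner--Yanase theorem \cite{WY} states that for symmetric $A$, the function $\rho\mapsto\Tr(A\rho^{1/2}A\rho^{1/2})$ is concave on the positive semidefinite cone. So $\phi$ and $\psi$ are concave. Being also nonnegative and homogeneous of degree one, they are superadditive and monotone.

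\subsection{The large eigenvalues}
We first show that (\ref{crossing}) survives truncation.

\begin{lemma}\label{truncation}
There is a self-adjoint operator $\mathcal E$ on $\R^{d\times d}$ with $\fnorm{\mathcal E}\le2d/\sqrt N$ such that for all $H\in\R^{d\times d}$,
\[
\sum_{i\le N}\lambda_i\langle A_i,H\rangle^2=\sum_{i\le N}\lambda_i\Tr(A_iHA_iH)+\langle\mathcal EH,H\rangle.
\]
\end{lemma}
\begin{proof}
By (\ref{crossing}), we can take the operator whose $((a,b),(c,e))$ entry is
\[
\sum_{i>N}\lambda_i(A_i)_{ea}(A_i)_{bc}-\sum_{i>N}\lambda_i(A_i)_{ab}(A_i)_{ce}.
\]
In each of these two arrays, the sum of the squared entries is $\sum_{i>N}\lambda_i^2\le d^2/N$.
\end{proof}

The next lemma is the key step. The idea of deriving a majorization from an operator inequality such as (\ref{reduction}) below comes from \cite{Hiroshima}. Here that inequality carries a weight $Y$, which we choose by a variational problem.

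\begin{lemma}\label{obstacle}
For all $t>0$ and $k\in[d]$,
\[
\sum_{i\le k}(\lambda_i-t)\le\max_{0\preceq\rho\preceq I}\left(\phi(\rho)-t\Tr\rho\right)+\frac{8d^{3/2}}{t\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $\Phi(Y)=\sum_{i\le N}\lambda_iA_iYA_i$, which is a self-adjoint map. Fix $0<\eta<1$, and let $Y$ maximize
\[
\phi(Y^2)-t\Tr Y^2=\langle\Phi(Y)-tY,Y\rangle
\]
over the convex set $\eta I\preceq Y\preceq I$. Put $Z=\Phi(Y)-tY$. By first order optimality, $Y$ also maximizes $\langle Z,\cdot\rangle$ on this set. The maximum is $\Tr Z_+-\eta\Tr Z_-$, so
\[
\langle Z_+,I-Y\rangle+\langle Z_-,Y-\eta I\rangle=0.
\]
It follows that $Z_+(I-Y)=0$ and $Z_-(Y-\eta I)=0$. Thus $Y$ and $Z$ commute. We work in a common orthonormal eigenbasis, with eigenvalues $y_a$ and $z_a$.

If $z_a>0$, then $y_a=1$. If $z_a<0$, then $y_a=\eta$, and $z_a\ge-t\eta$ because $\Phi(Y)\succeq0$. Therefore,
\begin{equation}\label{value}
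\phi(Y^2)-t\Tr Y^2=\sum_az_ay_a\ge\Tr Z_+-t\eta^2d.
\end{equation}

Define
\[
\theta_a=\frac t{t+\max(z_a,0)},\qquad u_{ab}=\frac{\theta_ay_b}{y_a},\qquad K_{ab}=\min(u_{ab},2).
\]
The matrix $\Phi(Y)$ is diagonal, with entries $ty_a+z_a\le ty_a/\theta_a$. Apply $\Tr(M^2)\le\fnorm M^2$ to $M=Y^{1/2}A_iHY^{-1/2}$. This gives, for every $H$,
\begin{equation}\label{reduction}
\sum_{i\le N}\lambda_i\Tr(A_iHA_iH)\le\Tr(H^T\Phi(Y)HY^{-1})\le t\sum_{a,b}\frac{H_{ab}^2}{u_{ab}}.
\end{equation}

For $i\le k$, let $H_i$ be the matrix with entries $K_{ab}(A_i)_{ab}$, and let $\varepsilon_i=|\langle\mathcal EH_i,H_i\rangle|$. Since $K_{ab}\le u_{ab}$, Lemma \ref{truncation} and (\ref{reduction}) yield
\[
\lambda_i\langle A_i,H_i\rangle^2\le t\langle A_i,H_i\rangle+\varepsilon_i.
\]
Multiply by $\lambda_i\le1$, and use $x^2\ge2tx-t^2$ with $x=\lambda_i\langle A_i,H_i\rangle$. We get $\lambda_i\langle A_i,H_i\rangle\le t+\varepsilon_i/t$. Since $A_i$ is symmetric and has norm $1$, this means that
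\begin{equation}\label{single}
\lambda_i-t\le\frac{\lambda_i}2\sum_{a,b}(A_i)_{ab}^2\,(2-K_{ab}-K_{ba})+\frac{\varepsilon_i}t.
\end{equation}

We claim that
\begin{equation}\label{pointwise}
2-K_{ab}-K_{ba}\le(1-\theta_a)y_b+(1-\theta_b)y_a.
\end{equation}
The right hand side is nonnegative, so the claim holds if $K_{ab}$ or $K_{ba}$ equals $2$. Otherwise $K_{ab}=u_{ab}$ and $K_{ba}=u_{ba}$, and up to symmetry there are three cases.

Case 1: $\theta_a=\theta_b=1$. The left hand side is $2-y_b/y_a-y_a/y_b\le0$.

Case 2: $\theta_a,\theta_b<1$. Then $y_a=y_b=1$, and the two sides are equal.

Case 3: $\theta_a<1=\theta_b$. Then $y_a=1$, and (\ref{pointwise}) reduces to $2\le y_b+1/y_b$.

Insert (\ref{pointwise}) into (\ref{single}) and sum over $i\le k$. The main terms are now nonnegative, so we may extend their sum to all $i\le N$. This gives
\[
\sum_{i\le k}(\lambda_i-t)\le\sum_a(1-\theta_a)\Phi(Y)_{aa}+\frac1t\sum_{i\le k}\varepsilon_i=\Tr Z_++\frac1t\sum_{i\le k}\varepsilon_i.
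\]
Entrywise multiplication by $(K_{ab})$ is a self-adjoint operator $\mathcal K$ on $\R^{d\times d}$ of norm at most $2$. Since the $A_i$ are orthonormal,
\[
\sum_{i\le k}\varepsilon_i=\sum_{i\le k}|\langle\mathcal K\mathcal E\mathcal KA_i,A_i\rangle|\le\sqrt k\,\fnorm{\mathcal K\mathcal E\mathcal K}\le\frac{8d^{3/2}}{\sqrt N}.
\]
Combine this with (\ref{value}) and let $\eta\to0$.
\end{proof}

\begin{prop}\label{kyfan}
For each integer $1\le k<d$, there is $0\preceq\rho_k\preceq I$ with $\Tr\rho_k=k$ and
\[
\phi(\rho_k)\ge\sum_{i\le k}\lambda_i-9d(d/N)^{1/4}.
\]
\end{prop}
\begin{proof}
The function $h(r)=\max\{\phi(\rho):0\preceq\rho\preceq I,\ \Tr\rho=r\}$ is concave and nondecreasing on $[0,d]$. So there is $t_0\ge0$ such that $h(r)-t_0r\le h(k)-t_0k$ for all $r$. Let $\tau=(d/N)^{1/4}$. Lemma \ref{obstacle} with $t=t_0+\tau$ gives
\[
\sum_{i\le k}\lambda_i-(t_0+\tau)k\le h(k)-t_0k+8d\tau.
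\]
Take $\rho_k$ attaining $h(k)$.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{firstmain}(i)]
Since $L(\lambda,y)\le d$, we may assume that $d$ is large. Take $N=\lceil d^{11/7}\rceil$ and $m=\lceil d^{6/7}\rceil$. Raising the last $m$ entries of $y$ to $y_{d-m+1}$ does not decrease $L(\lambda,y)$, and it increases $\|y\|_2^2$ by at most $m$. So we may assume that these $m$ entries are equal.

Put $y_{d+1}=0$, $c_k=y_k^2-y_{k+1}^2$, $\rho_d=I$ and $\rho=\sum_{k=1}^dc_k\rho_k$. Then $\Tr\rho=\|y\|_2^2$ and $\sum_kc_k\le1$. Since $\phi(I)=\sum_{i\le N}\lambda_i$, superadditivity and Proposition \ref{kyfan} give
\begin{equation}\label{top}
\phi(\rho)\ge\sum_{a\le d}\lambda_ay_a^2+y_d^2\sum_{d<i\le N}\lambda_i-9d^{6/7}.
\end{equation}

The sum of the $r$ largest eigenvalues of $\rho$ is at most $\sum_kc_k\min(r,k)=\sum_{a\le r}y_a^2$, with equality for $r=d$. By this majorization, $\rho$ is a convex combination of symmetric matrices with eigenvalues $y_1^2,\ldots,y_d^2$. As $\psi$ is concave, we have $\psi(\rho)\ge\psi(Y^2)$ for some symmetric $Y$ with eigenvalues $y_1,\ldots,y_d$.

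The operator $A\mapsto YAY$ on $\Sym$ has eigenvalues $y_ay_b$, $a\le b$. Call them $\chi_1\le\ldots\le\chi_D$. By Ky Fan's principle, $\sum_{j\le r}\langle YA_{N+j}Y,A_{N+j}\rangle\ge\sum_{j\le r}\chi_j$ for all $r\le D-N$. Summation by parts then gives
\begin{equation}\label{bulk}
\psi(\rho)\ge\sum_{i>N}\lambda_i\chi_{i-N}.
\end{equation}

Write $\pi_j=\pi_j(y)$ for $j\ge1$ and $\pi_j=y_d^2$ for $j\le0$. The $\chi_j$ consist of the $\binom d2$ products and $d$ further numbers, all at least $y_d^2$. Hence $\chi_j\ge\pi_{j-d}$. From (\ref{phipsi}), (\ref{top}) and (\ref{bulk}), we obtain
\[
\sum_{a\le d}\lambda_ay_a^2+\sum_{j\ge1}\lambda_{d+j}\pi_{j-N}\le\|y\|_2^2+9d^{6/7}.
\]
It remains to remove the shift by $N$. For $j\le\binom m2$, we have $\pi_j=\pi_{j-N}=y_d^2$. For larger $j$, we have $\lambda_{d+j}\le d/(d+j)\le2d/m^2$. Thus,
\[
\sum_{j\ge1}\lambda_{d+j}(\pi_j-\pi_{j-N})\le\frac{2d}{m^2}\sum_{j\ge1}(\pi_j-\pi_{j-N})\le\frac{2dN}{m^2}\le4d^{6/7}.\qedhere
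\]
\end{proof}

\section{Proof of the first main result II}\label{sufficiency}
This section proves Theorem \ref{firstmain}(ii). The largest eigenvalues are produced by atoms on coordinate axes, and the next ones by a tight frame. Those of order $1/d$ are produced by vectors with random signs. The difficulty is to place these pieces so that $\lambda_1$ stays small, and Proposition \ref{arrangement} does this using (\ref{hyp}).

By a {\it moment operator} we mean a finite sum of operators $(xx^T)\otimes(xx^T)$. These operators form a convex cone. After rescaling the vectors, each of them equals $T_\mu$ for a finitely supported probability measure $\mu$. A matrix is {\it completely positive} if it is a finite sum of matrices $vv^T$ with $v$ entrywise nonnegative.

\subsection{Some building blocks}
The first two lemmas are standard. The first is the Collatz--Wielandt bound. The second is a real version of the link between completely positive matrices and diagonal symmetric states \cite{Yu}.

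\begin{lemma}\label{collatz}
If $Y$ is positive definite and $T_\mu(Y)\preceq\Lambda Y$, then $\lambda_1(T_\mu)\le\Lambda$.
\end{lemma}
\begin{proof}
Scale a leading eigenvector $A$ so that $-Y\preceq A\preceq Y$. Since $T_\mu$ preserves the order $\preceq$, we have $-\Lambda^rY\preceq\lambda_1(T_\mu)^rA\preceq\Lambda^rY$ for all $r\in\mathbb N$.
\end{proof}

\begin{lemma}\label{signs}
For every completely positive matrix $M$, there is a moment operator $T$ such that $T(\diag z)=\diag(Mz)$ for all vectors $z$, and such that $e_ie_j^T+e_je_i^T$ is an eigenvector with eigenvalue $2M_{ij}$ for all $i<j$.
\end{lemma}
\begin{proof}
By linearity, we may assume that $M=vv^T$. Take the 4th moment operator of the random vector $(\pm\sqrt{v_i})_i$ with independent uniform signs.
\end{proof}

\begin{lemma}\label{monotone}
Let $G$ be a symmetric $n\times n$ matrix whose entries are nonnegative and nondecreasing in each index. Let $r_a$ be its row sums. Then $M=G+\diag(r_n-r_a)_{a\in[n]}$ is completely positive.
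\end{lemma}
\begin{proof}
The matrix $M$ depends linearly on $G$. Decomposing $G$ into its level sets, we may assume that its entries are $0$ or $1$. We use induction on $n$, the case $n=1$ being clear.

If the first row of $G$ is zero, then $M$ is the direct sum of the number $r_n$ and a matrix covered by the induction hypothesis.

Otherwise $G_{1n}=1$, so the last row and column of both $G$ and $M$ consist of ones. Let $G'$ and $M'$ be the upper left blocks of size $n-1$, and let $r'_a$ be the row sums of $G'$. Then $M'=G'+\diag(n-1-r_a')$. Since $r'_{n-1}\le n-1$, induction gives $M'=\sum vv^T$ with $v\ge0$. Append to each $v$ the coordinate $\frac1{n-1}\sum_av_a$, and call the result $\tilde v$. All row sums of $M'$ equal $n-1$, so $\sum\tilde v\tilde v^T=M$.
\end{proof}

\begin{lemma}\label{frames}
Let $r,q\in\mathbb N$, and let $\tau_1,\ldots,\tau_J\in(0,w]$ have sum $wr$. Then there is a moment operator $T$ in dimension $rq$, of rank at most $qJ$, such that $T(I)=wI$ and $\lambda(T)$ is within distance $w\sqrt{3rqJ}$ of the family in which each $\tau_j$ is repeated $q$ times.
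\end{lemma}
\begin{proof}
By the Schur--Horn theorem \cite{Horn}, numbers in $[0,1]$ with integer sum $r$ form the diagonal of a real orthogonal projection of rank $r$. Applying this to the numbers $\tau_j/w$, we get unit vectors $u_j\in\R^r$ with $\sum_j\tau_ju_ju_j^T=wI$.

Let $O_1,\ldots,O_J$ be independent Haar distributed $q\times q$ orthogonal matrices. Put
\[
x_{jl}=u_j\otimes O_je_l\in\R^r\otimes\R^q,\qquad T=\sum_{j\in[J],\,l\in[q]}\tau_j\,(x_{jl}x_{jl}^T)\otimes(x_{jl}x_{jl}^T).
\]
Then $T(I)=\sum_{j,l}\tau_jx_{jl}x_{jl}^T=wI$. The nonzero eigenvalues of $T$ are those of the Gram matrix with entries $\sqrt{\tau_j\tau_{j'}}\langle x_{jl},x_{j'l'}\rangle^2$. Its diagonal is the desired family. The expected sum of its squared off-diagonal entries is
\[
\sum_{j\ne j'}\tau_j\tau_{j'}\langle u_j,u_{j'}\rangle^4\,\frac{3q^2}{q(q+2)}\le3\sum_{j,j'}\tau_j\tau_{j'}\langle u_j,u_{j'}\rangle^2=3w^2r.
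\]
So for some choice of the $O_j$, the off-diagonal part has trace norm at most $\sqrt{qJ}\cdot w\sqrt{3r}$. Now apply (\ref{lidskii}).
\end{proof}

\subsection{Arranging the small eigenvalues}
Fix integers $q\ge n\ge2$ and $0\le k<n$, and put $m=\binom n2$. Let $\mathcal U$ be the set of unit vectors $y\in\R^n$ with $y_1\ge\ldots\ge y_{k+1}=\ldots=y_n\ge0$.

\begin{prop}\label{arrangement}
Let $\nu_1\ge\ldots\ge\nu_{k+1}=\ldots=\nu_n\ge0$ and $g_1\ge\ldots\ge g_m>0$. Suppose that
\begin{equation}\label{coarse}
\sum_{a=1}^n\nu_ay_a^2+\sum_{l=1}^mg_l\pi_l(y)\le\Lambda,\quad y\in\mathcal U,
\end{equation}
and let $\Lambda'>\Lambda$. Then there are $y\in\mathcal U$ with $y_n>0$ and completely positive $n\times n$ matrices $M^{(1)},\ldots,M^{(q)}$, with average $\widehat M$, such that:
\begin{enumerate}[(a)]
\item $\widehat M_{aa}\le\nu_a-\nu_n+g_1$ for all $a$;
\item $\nu_ay_a+\sum_{b\ne a}\widehat M_{ab}y_b\le\Lambda'y_a$ for all $a$;
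\item the $qm$ numbers $2M^{(\alpha)}_{ab}$, for $\alpha\in[q]$ and $a<b$, are at most $g_1$, and they are within distance $mg_1$ of the family in which each $g_l$ is repeated $q$ times.
\end{enumerate}
\end{prop}
\begin{proof}
The second sum in (\ref{coarse}) is the value of an assignment problem. We smooth it by the entropic regularization familiar from optimal transport \cite{Cuturi}. Choose $\eta>0$ with $\Lambda+\eta m\log m\le\Lambda'$. For $y\in\R^n$, define
\[
F(y)=\min_P\sum_{a<b}\sum_{l=1}^mP_{ab,l}\left(g_ly_ay_b+\eta\log P_{ab,l}\right),
\]
where $P$ ranges over the $m\times m$ doubly stochastic matrices with rows indexed by the pairs $a<b$. Taking a permutation matrix shows that $F(y)\le\sum_lg_l\pi_l(y)$ for $y\ge0$.

The minimizer is unique by strict convexity. Its entries are positive, since $p\log p$ has derivative $-\infty$ at $0$. By Lagrange multipliers, there are $\omega_l>0$, depending on $y$, such that
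\[
P_{ab,l}=p_{y_ay_b}(l),\qquad\text{where}\quad p_u(l)=\frac{\omega_le^{-g_lu/\eta}}{\sum_{l'}\omega_{l'}e^{-g_{l'}u/\eta}}.
\]
For all $a,b\in[n]$, including $a=b$, put $\overline G_{ab}=\frac12\sum_lp_{y_ay_b}(l)g_l>0$. Danskin's theorem \cite{Danskin} says that a minimum of this kind is differentiable wherever the minimizer is unique, and that its gradient is computed with the minimizer held fixed. Hence $\partial_aF(y)=2\sum_{b\ne a}\overline G_{ab}y_b$.

Now let $y$ maximize $\sum_a\nu_ay_a^2+F(y)$ over the nonnegative unit vectors. On the nonnegative orthant, $F$ is a symmetric concave function of $(y_1^2,\ldots,y_n^2)$. So the objective does not decrease if we sort $y$ and then replace $y_{k+1}^2,\ldots,y_n^2$ by their mean. Thus we may take $y\in\mathcal U$. If $y_n$ were $0$, then moving along the sphere in the direction $e_n$ would increase the objective, because $\partial_nF(y)>0$. Therefore $y_n>0$, and there is a Lagrange multiplier $\Lambda_0$ with
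\begin{equation}\label{perron}
\nu_ay_a+\sum_{b\ne a}\overline G_{ab}y_b=\Lambda_0y_a,\quad a\in[n].
\end{equation}
Multiplying by $y_a$ and summing, we get
\[
\Lambda_0=\sum_a\nu_ay_a^2+F(y)-\eta\sum P_{ab,l}\log P_{ab,l}\le\Lambda+\eta m\log m\le\Lambda'.
\]

Let $Q(u,\cdot):[0,1)\to\{g_1,\ldots,g_m\}$ be the nondecreasing right continuous quantile function of $g_l$, when $l$ has law $p_u$. For $u>u'$, the ratio $p_u(l)/p_{u'}(l)$ is a decreasing function of $g_l$. So $Q(u,s)$ is nonincreasing in $u$. It follows that the matrices
\[
G^{(\alpha)}_{ab}=\frac12\,Q\!\left(y_ay_b,\frac{\alpha-1}q\right),\quad\alpha\in[q],
\]
are nondecreasing in each index. Let $M^{(\alpha)}$ be the completely positive matrix obtained from $G^{(\alpha)}$ in Lemma \ref{monotone}. By monotonicity in $s$,
\begin{equation}\label{quantile}
\int_0^1\left|Q(u,s)-Q\!\left(u,\frac{\lfloor qs\rfloor}q\right)\right|ds\le\frac{g_1}q,
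\end{equation}
and the average $\widehat G$ of the $G^{(\alpha)}$ satisfies $\overline G_{ab}-\frac{g_1}{2q}\le\widehat G_{ab}\le\overline G_{ab}$. Since $\widehat M$ and $\widehat G$ agree off the diagonal, (b) follows from (\ref{perron}).

For (a), we use $\overline G_{nb}\ge\overline G_{ab}$, the minimality of $y_n$ among the entries of $y$, and (\ref{perron}):
\begin{align*}
\sum_b(\overline G_{nb}-\overline G_{ab})&\le\frac{(\overline Gy)_n-(\overline Gy)_a}{y_n}\le\frac{(\overline Gy)_n}{y_n}-\frac{(\overline Gy)_a}{y_a}\\
&=\nu_a-\nu_n+\overline G_{nn}-\overline G_{aa}.
\end{align*}
Consequently,
\[
\widehat M_{aa}=\widehat G_{aa}+\sum_b(\widehat G_{nb}-\widehat G_{ab})\le\nu_a-\nu_n+\overline G_{nn}+\frac{ng_1}{2q}\le\nu_a-\nu_n+g_1.
\]

For (c), choose a pair $a<b$ and $s\in[0,1)$ uniformly and independently. Since $P$ is doubly stochastic, $Q(y_ay_b,s)$ has the law of $g_l$ with $l$ uniform on $[m]$. So by (\ref{quantile}), the empirical laws of the two families in (c) are at Wasserstein-1 distance at most $g_1/q$. Multiplying by their size $qm$ gives (c).
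\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{firstmain}(ii)]
We may assume that $\lambda_1=1$ and $\epsilon<\frac12$, and it suffices to achieve an error $O(\epsilon d)$. Replace each $\lambda_i$ by $\max(\lambda_i,1/D)$. This moves the list by at most $1$. Now all $\lambda_i$ are positive, and
\begin{equation}\label{hyp2}
L(\lambda,y)\le\|y\|_2^2+\delta d+1,\quad y\in\mathcal Y_d.
\end{equation}
We will take $\delta\le\frac12$, so that $\sum_i\lambda_i\le2d$.

\medskip
{\it Step 1: Choice of scales.} There is $K\in[1,\exp(3\epsilon^{-3})]$ such that
\[
N:=\#\{i:\lambda_i>K/d\}\le\epsilon^3d^2/K.
\]
Indeed, otherwise $\sum_i\lambda_i=\frac1d\int_0^\infty\#\{i:\lambda_i>K/d\}\,dK\ge3d$. Let $n=\lceil K/\epsilon\rceil$ and $m=\binom n2$. Let $q$ be the largest integer with $q\le d/n$ and $q\equiv1\pmod{n!}$. Then $d-nq\le n\cdot n!$. Since $n$ and $K$ are bounded in terms of $\epsilon$, we can choose $\delta$ and $d_0$, depending only on $\epsilon$, so that
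\begin{equation}\label{scales}
q\ge n,\qquad K\sqrt d\le\epsilon d,\qquad(d-nq)+\delta d+1\le\epsilon q.
\end{equation}

\medskip
{\it Step 2: Rounding the list.} Put
\[
t_i=\max(\lambda_i-K/d,0),\qquad\xi_j=\min(\lambda_{d+j},K/d),
\]
with $t_i=0$ for $i>D$. The union of the families $(t_i)$ and $(\xi_j)$ is within distance $2NK/d+K=O(\epsilon d)$ of $\lambda$.

Let $R=\binom d2-mq^2$, so that $0\le R\le2d^2/n$. Define
\[
\tau_j=\frac1q\sum_{(j-1)q<i\le jq}t_i\quad(j\ge1),\qquad
g_l=\frac1q\sum_{R+(l-1)q^2<j\le R+lq^2}\xi_j\quad(l\in[m]).
\]
Both sequences are nonincreasing, and $0<g_l\le qK/d\le\epsilon$. Let $\mathcal T$ be the family in which each $\tau_j$ is repeated $q$ times. It has at most $N+q$ nonzero terms. Let $\mathcal G$ be the family in which each $g_l/q$ is repeated $q^2$ times.

Averaging a nonincreasing nonnegative sequence over consecutive blocks of equal length moves it by at most the block length times its first term. So $\dist((t_i),\mathcal T)\le q\le\epsilon d$ and $\dist((\xi_j),\mathcal G)\le(R+q^2)K/d\le3\epsilon d$. Hence
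\begin{equation}\label{rounded}
\dist(\lambda,\mathcal T\cup\mathcal G)=O(\epsilon d).
\end{equation}

\medskip
{\it Step 3: Applying Proposition \ref{arrangement}.} Let $k\in\{0,\ldots,n-1\}$ be the smallest integer with
\[
\tau_{k+1}\le w:=\frac1{n-k}\sum_{j>k}\tau_j.
\]
It exists because $k=n-1$ qualifies. If $k\ge1$, then minimality gives $\tau_k>w$. Put $\nu=(\tau_1,\ldots,\tau_k,w,\ldots,w)\in\R^n$.

Given $y\in\mathcal U$, form $\tilde y\in\mathcal Y_d$ by repeating each entry $q$ times and appending $d-nq$ copies of $y_n$. The products of $\tilde y$ consist of $q^2$ copies of each $\pi_l(y)$ and $R$ further numbers. So $\pi_j(\tilde y)\ge\pi_l(y)$ whenever $j>R+(l-1)q^2$. All the products are at least $y_n^2$, and $\lambda_{d+j}=t_{d+j}+\xi_j$. Therefore,
\begin{align*}
L(\lambda,\tilde y)&\ge\sum_{i\le d}t_i\tilde y_i^2+y_n^2\sum_{i>d}t_i+\sum_j\xi_j\pi_j(\tilde y)\\
&\ge q\sum_a\nu_ay_a^2+q\sum_lg_l\pi_l(y).
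\end{align*}
By (\ref{hyp2}) and (\ref{scales}), we also have $L(\lambda,\tilde y)\le(1+\epsilon)q$. So (\ref{coarse}) holds with $\Lambda=1+\epsilon$. Let $y$ and $M^{(1)},\ldots,M^{(q)}$ be given by Proposition \ref{arrangement} with $\Lambda'=1+2\epsilon$. Property (b) implies that $w\le2$.

\medskip
{\it Step 4: The construction.} Index the coordinates of $\R^{nq}$ by $[n]\times\mathbb Z_q$. We use the standard transversal design formed by the lines
\[
\ell_{\alpha,c}=\{(a,\alpha a+c):a\in[n]\},\quad\alpha\in[q],\ c\in\mathbb Z_q.
\]
Each point lies on one line of each slope $\alpha$. Since $q$ is coprime to $n!$, two points with different first coordinates lie on exactly one common line.

Place a copy of $M^{(\alpha)}/q$ on the rows and columns indexed by $\ell_{\alpha,c}$, and add these $q^2$ matrices. The sum is completely positive, and its diagonal entry at $(a,u)$ is $\widehat M_{aa}$. Put $\nu'_a=\nu_a$ for $a\le k$ and $\nu'_a=0$ for $a>k$. By (a), we can raise this diagonal entry to $\nu'_a+g_1$, which preserves complete positivity. Call the resulting matrix $M$, and let $T_1$ be its moment operator from Lemma \ref{signs}.

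Let $V$ be the span of the coordinates $(a,u)$ with $a>k$, and let $P_V$ be the projection onto $V$. Apply Lemma \ref{frames} in $V$, with $r=n-k$ and the nonzero $\tau_j$ for $j>k$. This gives a moment operator $T_2$; we set $T_2=0$ if $w=0$. Let $T=T_1+T_2$.

Let $Y$ be the diagonal matrix with entry $y_a$ at $(a,u)$. It equals $y_n$ times the identity on $V$, so $T_2(Y)=wy_nP_V$. Thus $T(Y)$ is diagonal, and by (b), its entry at $(a,u)$ is
\[
(\nu_a+g_1)y_a+\sum_{b\ne a}\widehat M_{ab}y_b\le(1+3\epsilon)y_a.
\]
By Lemma \ref{collatz}, we have $\lambda_1(T)\le1+3\epsilon$.

\medskip
{\it Step 5: The spectrum.} Write $T_1=S_0+S_1+S_2$ as follows. The operators $S_0$ and $S_1$ are supported on the diagonal matrices. There, $S_0$ multiplies the entry at $(a,u)$ by $\nu'_a$, and $S_1$ is the rest of $M$. The operator $S_2$ is the part of $T_1$ on the matrices with zero diagonal.

The matrix of $S_1$ has diagonal entries $g_1$ and off-diagonal entries at most $g_1/q\le K/d$. So
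\[
\|S_1\|_{\mathrm{tr}}\le g_1d+K\sqrt d\le2\epsilon d.
\]
The nonzero eigenvalues of $S_2$ are the numbers $2M^{(\alpha)}_{ab}/q$, $a<b$, each repeated $q$ times. By (c),
\[
\lambda_1(S_2)\le K/d,\qquad\dist(\lambda(S_2),\mathcal G)\le mg_1\le\epsilon d.
\]
The operators $S_0$ and $T_2$ have orthogonal ranges. So by Lemma \ref{frames}, the operator $S=S_0+T_2$ has rank at most $N+q$, and
\[
\dist(\lambda(S),\mathcal T)\le2\sqrt{3n(N+q)}=O(\epsilon d),
\]
where we used $nN\le2\epsilon^2d^2$ and $nq\le d\le\epsilon^2d^2$.

Let $\Pi$ be the projection onto the kernel of $S$. Then
\[
\|S_2-\Pi S_2\Pi\|_{\mathrm{tr}}\le2(N+q)K/d=O(\epsilon d).
\]
The nonzero spectrum of $S+\Pi S_2\Pi$ is the union of the nonzero spectra of its two terms. Since $T=S+S_1+S_2$, these estimates, together with (\ref{lidskii}) and (\ref{rounded}), give $\dist(\lambda(T),\lambda)=O(\epsilon d)$.

Finally, embed $\R^{nq}$ in $\R^d$ and divide $T$ by $1+3\epsilon$. Add $s\,(e_1e_1^T)\otimes(e_1e_1^T)$, where $s\in[0,1]$ is chosen by continuity so that the largest eigenvalue is exactly $1$. These operations move the spectrum by $O(\epsilon d)$.
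\end{proof}

\section{Proof of Corollary \ref{fourthirds}}\label{corsection}

\begin{lemma}\label{comparison}
If a list in dimension $d$ satisfies $\lambda_1\le1$ and $\sum_i\lambda_i\le d$, then $L(\lambda,y)\le\frac43\|y\|_2^2$ for all $y\in\mathcal Y_d$.
\end{lemma}
\begin{proof}
Let $x=\frac1d\sum_{a\le d}\lambda_a$. The mean of the $\pi_j(y)$ is at most $(\frac1d\sum_ay_a)^2$. So by Chebyshev's sum inequality,
\[
\sum_j\lambda_{d+j}\pi_j(y)\le\frac{1-x}d\Big(\sum_ay_a\Big)^2.
\]
By convexity, $(\frac43-t)^{-1}\le\frac34(1+3t)$ for $t\in[0,1]$. The Cauchy--Schwarz inequality therefore gives
\[
\Big(\sum_ay_a\Big)^2\le\frac34(1+3x)\,d\,\sum_a\Big(\frac43-\lambda_a\Big)y_a^2.
\]
The result follows since $\frac34(1-x)(1+3x)=1-\frac14(1-3x)^2\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fourthirds}]
Suppose that $\lambda_1=1$ and (\ref{fourthirdseq}) holds. Applying Lemma \ref{comparison} to the list $\frac43(\lambda_2,\lambda_2,\lambda_3,\ldots,\lambda_D)$, we get $L(\lambda,y)\le\|y\|_2^2+1$. So Corollary \ref{characterization} applies.

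For optimality, fix $\frac34<c\le1$, and let $d$ be a large multiple of $3$. Take $\lambda_1=1$ and $\lambda_2=\ldots=\lambda_{d/3}=c$. Let the remaining terms be equal to each other, with $\sum_i\lambda_i=cd$. Their common value is $(\frac43c+o(1))/d$, and (\ref{fourthirdseq}) holds with $\frac1c$ in place of $\frac43$.

Let $y$ have $d/3$ entries equal to $1$ and $2d/3$ entries equal to $\frac14$. Then $\sum_ay_a=d/2$, so $\sum_j\pi_j(y)=d^2/8+O(d)$. Hence
\[
L(\lambda,y)=\frac{cd}3+\frac{cd}6+o(d)=\frac{cd}2+o(d),\qquad\|y\|_2^2=\frac{3d}8.
\]
Since $c>\frac34$, Corollary \ref{characterization} shows that these lists are not asymptotically realizable.
\end{proof}

\section{Proof of the second main result}\label{secondsection}
Let $X$ have distribution $\mu$. We use the following facts from \cite[Remark 3.9, Lemmas 3.1 and 3.12, Lemma 2.2, Theorem 1.17]{BKT}. The last two require (\ref{l8l2}).
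\begin{gather}
s(\mu)=\sup_{\fnorm A\le1}\,\inf_{b\in\R}\E|\langle AX,X\rangle-b|,\label{fact1}\\
\max_{\fnorm A\le1}\operatorname{Var}\langle AX,X\rangle\ge\tfrac12\lambda_1(T_\mu)\gamma(\mu),\label{fact2}\\
(\E\langle AX,X\rangle^4)^{1/4}\le\beta^2\langle A,B_\mu\rangle\quad\text{for }A\succeq0,\label{fact3}\\
\fnorm{B_\mu}^2\le\lambda_1(T_\mu)\le\beta^4\fnorm{B_\mu}^2.\label{fact4}
\end{gather}

\subsection{Lower bound for $s(\mu)$}
The gain over (\ref{cubic}) comes from dominating a quadratic form by a multiple of $\langle B_\mu X,X\rangle$, which is nearly constant when $\kappa(\mu)$ is small, plus a form with small mean.

\begin{proof}[Proof of Theorem \ref{secondmain}(i)]
Rescale so that $B=B_\mu$ has $\fnorm B=1$. Write $\sigma,\kappa,\gamma$ for the parameters of $\mu$. We may assume that $\gamma>0$.

Pass to the positive or the negative part of a maximizer in (\ref{fact2}). This gives $A\succeq0$ with $\fnorm A\le1$ such that $W=\langle AX,X\rangle$ has variance at least $\gamma/8$. Since $W\ge0$ and $\E W\le1$, a median $b$ of $W$ lies in $[0,2]$. By (\ref{fact1}), we have $\E|W-b|\le\sigma$.

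The variable $V=\langle BX,X\rangle$ has mean $1$, and by (\ref{fact4}),
\[
\E(V-1)^2\le\lambda_1(T_\mu)-1=\kappa\lambda_1(T_\mu)\le\beta^4\kappa.
\]
For $t>0$, let $A_t=(A-tB)_+$ and $W_t=\langle A_tX,X\rangle$. Then $W\le tV+W_t$. Moreover,
\[
t\langle B,A_t\rangle=\langle A,A_t\rangle-\fnorm{A_t}^2\le\fnorm{A_t}-\fnorm{A_t}^2\le\frac14.
\]
So $\E W_t^4\le\beta^8/(4t)^4$ by (\ref{fact3}).

Let $u\ge\max(2,3t)$. If $W\le u$, then $(W-b)^2\le u|W-b|$. If $W>u$, then $t\le W/3$, so $W\le3\max(t|V-1|,W_t)$. In this case,
\[
(W-b)^2\le W^2\le9t^2(V-1)^2+\frac{81W_t^4}{u^2}.
\]
Taking expectations, we obtain
\begin{equation}\label{threeterms}
\frac\gamma8\le\E(W-b)^2\le u\sigma+9\beta^4t^2\kappa+\frac{\beta^8}{t^4u^2}.
\end{equation}
Put $\kappa'=\kappa+\gamma^{4/3}$, and choose
\[
t^2=\frac\gamma{300\beta^4\kappa'},\qquad u=\frac{1800\beta^8\kappa'}{\gamma^{3/2}}.
\]
This choice is allowed, since $t\le\gamma^{-1/6}$, $u\ge1800\gamma^{-1/6}$ and $\gamma\le2$. Each of the last two terms in (\ref{threeterms}) is at most $\gamma/32$. Hence
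\[
\sigma\ge\frac\gamma{16u}=\frac{\gamma^{5/2}}{28800\,\beta^8\kappa'}.\qedhere
\]
\end{proof}

\subsection{The examples}
\begin{proof}[Proof of Theorem \ref{secondmain}(ii)]
Let $h\ge2$ be an integer and $p\in[1/h,1]$ a rational number. Let $d$ be large, with $pd\in\mathbb N$. Define $z\in\R^d$ by $z_i=h-1$ for $i\le pd$ and $z_i=-1$ otherwise. Let $\xi$ be a Bernoulli variable with mean $\eta=h^{-4}$. Let $\mu$ be the distribution of the vector with coordinates
\[
X_i=\pm\sqrt{1+(\xi-\eta)z_i},\quad i\in[d],
\]
where the signs are uniform, independent of each other, and independent of $\xi$. The radicands are nonnegative, and $B_\mu=I$.

We have $X_i^2\le h$ when $\xi=1$ and $X_i^2\le2$ when $\xi=0$. So Khintchine's inequality gives
\[
\E\langle X,v\rangle^8\le105\,(\eta h^4+16)\|v\|_2^8\le3^8\|v\|_2^8,
\]
which is (\ref{l8l2}) with $\beta=3$.

Put $\omega=\eta(1-\eta)$, $m_1=\frac1d\sum_iz_i=ph-1$ and $m_2=\frac1d\|z\|_2^2$. Then $ph^2/4\le m_2\le ph^2$ and $\omega m_2\le\frac14$. As in Lemma \ref{signs}, the operator $T_\mu$ acts on diagonal matrices by the matrix $(1+\omega z_iz_j)_{i,j}$. Its other eigenvalues are $2(1+\omega z_iz_j)\le4$. The nonzero eigenvalues of $(1+\omega z_iz_j)_{i,j}$ are those of
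\[
d\begin{pmatrix}1&\sqrt\omega\,m_1\\\sqrt\omega\,m_1&\omega m_2\end{pmatrix}.
\]
This $2\times2$ matrix has eigenvalues $d(1+\zeta)$ and $d(\omega m_2-\zeta)$, where $0\le\zeta\le\omega m_2$ and $\zeta(1+\zeta-\omega m_2)=\omega m_1^2$. Therefore,
\[
\kappa(\mu)=\frac\zeta{1+\zeta},\qquad\gamma(\mu)=\frac{\omega m_2}{1+\zeta}+O(1/d).
\]

If $\fnorm A\le1$, then the off-diagonal part of $\langle AX,X\rangle$ has second moment at most $4$. So $\E|\langle AX,X\rangle-\Tr A|\le2\eta\|z\|_2+2$. By (\ref{fact1}), we get $\sigma(\mu)\le2\eta\sqrt{m_2}+2/\sqrt d$. For $d$ large enough, we conclude that
\begin{equation}\label{parameters}
\frac p{6h^2}\le\gamma(\mu)\le\frac{2p}{h^2},\qquad\kappa(\mu)\le\frac{2(ph-1)^2}{h^4},\qquad\sigma(\mu)^2\le\frac{5p}{h^6}.
\end{equation}

Case 1: $\kappa\le\gamma^{4/3}$. Take $h=\lceil2\gamma^{-1/3}\rceil$ and $p=1/h$. Then $\sum_iz_i=0$, so $\|X\|_2^2=d$ and $\kappa(\mu)=0$. Also $\gamma/27\le p/h^2\le\gamma/8$, and $5p/h^6\le\gamma^{7/3}/4\le\Psi(\gamma,\kappa)$.

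Case 2: $\kappa>\gamma^{4/3}$. Take $h=\lceil2\sqrt\kappa/\gamma\rceil$ and a rational $p\in[\frac\kappa{2\gamma},\frac\kappa\gamma]$. Since $\sqrt\kappa/\gamma\ge1$, we have $2\le h\le3\sqrt\kappa/\gamma$, and $ph\ge\kappa^{3/2}/\gamma^2\ge1$. Moreover, $\gamma/18\le p/h^2\le\gamma/4$ and $2p^2/h^2\le\kappa$. Finally, $5p/h^6\le\gamma^5/(4\kappa^2)\le\Psi(\gamma,\kappa)$.

In both cases, (\ref{parameters}) gives the result.
\end{proof}

\section{Future directions}\label{future}
\subsection{Finer approximation}
We have no reason to believe that the error $d^{6/7}$ in Theorem \ref{firstmain}(i) is optimal. The dependence of $d_0$ on $\epsilon$ in our proof of part (ii) is also very poor. It would be interesting to find the right rates, and to know which lists can be realized with a bounded multiplicative error in every single eigenvalue.

\subsection{Spectra under moment equivalence}
Under $L^4$-$L^2$ equivalence with constant $\beta$, \cite[Theorem 1.17]{BKT} gives the further constraint $\sum_i\lambda_i^2\le\beta^8\lambda_1^2$. Our construction does not address this setting.

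\begin{problem}
For fixed $p\ge4$ and $\beta$, which sequences of lists are asymptotically realizable by measures satisfying $L^p$-$L^2$ equivalence with constant $\beta$?
\end{problem}

\end{document}
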